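# On the limits of the naive bootstrap in nonparametric regression with a functional response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferraty, Van Keilegom and Vieu studied a naive and a wild bootstrap for the kernel regression of a scalar response on a functional covariate, and asked whether their consistency theorem extends to functional responses. Positive answers are known in Hilbert spaces. We treat responses in an arbitrary separable Banach space, where the two procedures behave differently. We assume that small ball probabilities have the same order at all points, that the regression operator is bounded, and that the errors are scalar multiples of a noise satisfying the central limit theorem. The bandwidths, multipliers and local bias obey conditions close to the original ones.

The wild bootstrap is then valid, in probability, in every space. The naive bootstrap is valid for all regression operators if and only if the space has type 2. For Lipschitz operators into $L^p$, $p<\infty$, under the original bandwidth conditions with smoothness exponent one, it is always valid if and only if $p\ge 4/3$. Below $4/3$ it can fail for an infinitely differentiable operator with i.i.d. Gaussian errors. In $C[0,1]$, a single Lipschitz operator defeats every admissible pilot bandwidth when the main bandwidth has the usual balancing order.

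**Key words:** Banach space, confidence bands, functional response, kernel estimator, naive bootstrap, Rademacher type, wild bootstrap.

## 1 Introduction

Regression on a functional covariate is a central problem of functional data analysis (see Ferraty and Vieu, 2006), and the response is often a curve as well. We consider the model

$$Y=r(X)+\varepsilon, \tag{1.1}$$

where $X$ takes values in a separable semi-metric space $(\mathcal E,d)$ and $Y$ in a separable real Banach space $\mathbb B$. The norm of $\mathbb B$ determines the confidence statements that can be made about the curve $r(\chi)$ at a fixed $\chi\in\mathcal E$. Simultaneous bands require the supremum norm, and the $L^1$ norm is natural for densities.

For scalar $Y$, Ferraty, Van Keilegom and Vieu (2010), hereafter FVV, adapted residual resampling with an oversmoothed pilot (Härdle and Marron, 1991) to functional covariates. Their theorem covers a naive and a wild bootstrap on an equal footing. They close by asking whether it survives when the response is functional.

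Later work answers this in Hilbert spaces. See Ferraty *et al.* (2012) for independent data, and Zhu and Politis (2017) and Krebs and Franke (2018) for autoregressions. The closest result is that of Krebs (2018), who proves weak convergence in a Hilbert space for both procedures. For the naive one he also assumes that the empirical moments of the residuals converge. Beyond Hilbert spaces, rates of convergence are available (Ferraty *et al.*, 2011; Chowdhury and Chaudhuri, 2020), but we know of no theorem on these two bootstraps.

We determine how far the extension can go, under the assumptions of Section 3.1. The wild bootstrap places no restriction on $\mathbb B$. The naive bootstrap is valid exactly when a Rademacher average $D_n$ of the pilot bias tends to zero. This criterion gives a characterization of type 2, the threshold $p=4/3$, and a counterexample in $C[0,1]$.

The cause of the failure is that the naive bootstrap draws residuals from the whole of $\mathcal E$, each carrying the pilot bias at its own location. These biases are small, and in a Hilbert space they average out. In other spaces they can accumulate. In our counterexamples the errors can be i.i.d. Gaussian, the estimator is asymptotically Gaussian, and the naive bootstrap is valid for every continuous linear functional of the response.

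Two classical results on sample means are analogues of ours. Giné and Zinn (1990) relate the bootstrap to the central limit theorem (CLT), and Hoffmann-Jørgensen and Pisier (1976) relate the CLT to type 2. Here, in contrast, the statistic satisfies a CLT in every case, and it is the resampling scheme that fails. The mechanism also differs from the failure of the residual bootstrap with many regressors (Bickel and Freedman, 1983), which comes from overfitting.

Section 2 describes the procedures and Section 3 gives the general results. Section 4 treats $C[0,1]$ and $L^p$, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Bootstrap with a functional response

Let $\mathcal S=(X_i,Y_i)_{i\le n}$ be an i.i.d. sample from (1.1). With the convention $0/0=0$, the kernel estimator is

$$\hat r_h(x)=\frac{\sum_i Y_iK(d(X_i,x)/h)}{\sum_i K(d(X_i,x)/h)}.$$

**Naive bootstrap.**

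- Step 1: For a pilot bandwidth $b$, compute $\hat\varepsilon_i=Y_i-\hat r_b(X_i)$.
- Step 2: Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$, and set $\varepsilon_i^*=\hat\varepsilon_{I_i}-n^{-1}\sum_l\hat\varepsilon_l$.
- Step 3: Set $Y_i^*=\hat r_b(X_i)+\varepsilon_i^*$.
- Step 4: Let $\hat r^*_{hb}$ be the estimator with bandwidth $h$ computed from $(X_i,Y_i^*)_{i\le n}$.

**Wild bootstrap.** In Step 2 take $\varepsilon_i^*=V_i\hat\varepsilon_i$, with i.i.d. real multipliers $V_i$ independent of $\mathcal S$.

Let $\mu$ be the law of $X$ and $B(x,t)$ the closed ball. Write $F_x(t)=\mu(B(x,t))$, $F=F_\chi$ and $N=nF(h)$. The true and bootstrapped errors are

$$T_n=\sqrt N\{\hat r_h(\chi)-r(\chi)\},\qquad T_n^*=\sqrt N\{\hat r^*_{hb}(\chi)-\hat r_b(\chi)\}.$$

Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\mathbb B$. We call a bootstrap *valid* if

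$$d_{BL}\big(\mathcal L(T_n^*\mid\mathcal S),\mathcal L(T_n)\big)\to0\quad\text{in probability}.$$

## 3 Validity and failure of the bootstrap

Define the population smoother $A=A_b$, and the pilot bias $q$ (up to sign), by

$$k(x,y)=\frac{K(d(x,y)/b)}{\int K(d(x,z)/b)\,\mu(dz)},\qquad Af(x)=\int k(x,y)f(y)\,\mu(dy),\qquad q=r-Ar.$$

Throughout, $\eta_1,\eta_2,\dots$ are independent symmetric signs, independent of everything else, and $m=\lceil 2N\rceil$. The key quantity is

$$D_n=m^{-1/2}\,E\Big\|\sum_{j=1}^m\eta_j\,q(X_j)\Big\|.$$

Recall that $\mathbb B$ has *type* $p\in[1,2]$ if $E\|\sum\eta_jv_j\|\le C(\sum\|v_j\|^p)^{1/p}$ for all finite families $(v_j)$. For $1\le p<\infty$, the space $L^p$ has type $\min(p,2)$. An integrable random vector $Z$ *satisfies the CLT* if $n^{-1/2}\sum_{i\le n}(Z_i-EZ)$ converges in law, where the $Z_i$ are independent copies of $Z$.

### 3.1 Assumptions

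*Regularity conditions:*

- (A1) $F(0)=0<F(t)$ and $C_0^{-1}F(t)\le F_x(t)\le C_0F(t)$ for all $x\in\mathcal E$ and $t>0$.
- (A2) $K$ is Borel, vanishes outside $[0,1]$, and lies between two positive constants on $[0,1]$.
- (A3) $\varepsilon=\sigma(X)\zeta$, where $\zeta$ is centred, independent of $X$, and satisfies the CLT with Gaussian limit $G$. The maps $r:\mathcal E\to\mathbb B$ and $\sigma:\mathcal E\to\mathbb R$ are bounded, Borel, and continuous at $\chi$. The multipliers satisfy $EV=0$, $EV^2=1$ and $\|V\|_{2,1}=\int_0^\infty P(|V|>t)^{1/2}dt<\infty$.

*Conditions on the bandwidths and the local bias:*

- (A4) $h\le b\to0$, $N\to\infty$, $F(b+h)=O(F(b))$ and $F(h)F(2b)/F(b)^2\to0$.
- (A5) $\omega_n=\sup_{x\in B(\chi,b+h)}\|q(x)-q(\chi)\|=o(N^{-1/2})$.

*Condition for the naive bootstrap only:*

- (A6) $\sigma\equiv1$, $N^2/n\to0$ and $nF(b)/\log n\to\infty$.

The sample size may run through a subsequence. Condition (A1) is global and is not assumed by FVV. It makes $\mathcal E$ totally bounded, so it excludes Gaussian covariates, but it allows infinite-dimensional designs such as the one in Section 4.2. Condition (A5) holds whenever $r$ is constant near $\chi$.

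For comparison, fix $0<\alpha\le1$. We write $(\mathrm C_\alpha)$ for the following parts of conditions (C2), (C3), (C5) and (C6) of FVV, read in norm.

- The function $\varphi_x(s)=E[r(X)-r(x)\mid d(X,x)=s]$ vanishes at $s=0$, and its derivative in $s$ is $\alpha$-Hölder in $(x,s)$ near $(\chi,0)$.
- $|F_x(t)/F(t)-1|\le Cd(x,\chi)^\alpha$ for small $t$.
- $K$ is nonincreasing and continuously differentiable on $[0,1]$.
- $b\to0$, $h/b\to0$, $N\to\infty$, $h\sqrt N=O(1)$, $b^{1+\alpha}\sqrt N\to0$, $b=O(h^{1-\alpha})$, $F(b+h)/F(b)\to1$ and $F(h)\log n/F(b)\to0$.

**Proposition 3.1** *Assume (A1)–(A3) and $(\mathrm C_\alpha)$. Then (A5) holds. Suppose in addition that, as $t\to0$, either $F(t)\asymp t^s$ with $s>2$, or $\log(1/F(t))\asymp t^{-\kappa}$ with $\kappa>0$. Then the bandwidth conditions in (A4) and (A6) hold too.*

### 3.2 Main results

Put $K_i=K(d(X_i,\chi)/h)$ and

$$\beta_n=\sqrt N\,\frac{E[K_1\{r(X_1)-r(\chi)\}]}{EK_1},\qquad s_n^2=\frac{F(h)\,EK_1^2}{(EK_1)^2}.$$

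By (A2), the sequence $s_n$ is bounded.

**Theorem 3.2** *Assume (A1)–(A5).*

1. *In every separable Banach space, $d_{BL}(\mathcal L(T_n),\mathcal L(\beta_n+s_n\sigma(\chi)G))\to0$, and the wild bootstrap is valid.*
2. *If (A6) also holds, the naive bootstrap is valid if and only if $D_n\to0$.*

The next result shows that the naive bootstrap depends on the CLT for $r(X)$, which plays no role for the estimator.

**Theorem 3.3** *Assume (A1)–(A3) and $\sigma\equiv1$.*

1. *If $r(X)$ satisfies the CLT, the naive bootstrap is valid whenever (A4)–(A6) hold. If $r$ is constant near $\chi$ and $r(X)$ does not satisfy the CLT, it is invalid along some sequence $(n,h,b)$ satisfying (A4)–(A6).*
2. *Fix any bandwidths satisfying (A4) and (A6). If $\mathbb B$ has type 2, the naive bootstrap is valid for every $r$ satisfying (A3) and (A5). Otherwise it is invalid for some bounded, uniformly continuous $r$ that vanishes near $\chi$.*

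**Remark.** Finite-dimensional spaces have type 2. Under (A1)–(A6), the naive bootstrap is therefore valid for any fixed finite family of continuous linear functionals of $Y$. Componentwise results cannot detect its failure.

### 3.3 Consequences for confidence regions

For $0<\tau<1$, let $t_\tau^*$ be the conditional $\tau$-quantile of $\|T_n^*\|$. The bootstrap confidence region for $r(\chi)$ is the ball with centre $\hat r_h(\chi)$ and radius $t_\tau^*/\sqrt N$.

**Corollary 3.4** *Assume (A1)–(A6), $\beta_n=O(1)$ and $D_n\to\infty$. The wild quantile is $O_P(1)$. The naive quantile has exact order $D_n$ in probability, and the coverage of the naive region tends to one at every nominal level $\tau$.*

## 4 The naive bootstrap in two classical spaces

The examples of this section work for any noise satisfying (A3), in particular for Gaussian noise. In each of them $r$ vanishes near $\chi$, so that $\beta_n=0$ for large $n$ and the wild bootstrap is valid.

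### 4.1 Continuous curves

**Theorem 4.1** *For every design satisfying (A1) there is a 1-Lipschitz operator $r:\mathcal E\to C[0,1]$, vanishing near $\chi$, with the following property. Under (A2)–(A4) and (A6),*

$$D_n\ge h\sqrt N/16\quad\text{for large }n.$$

*Hence, unless $h\sqrt N\to0$, the naive bootstrap is invalid for every pilot sequence satisfying these conditions.*

*If moreover $NF(b)=O(1)$, and $F(\theta t)\le F(t)/2$ for some $\theta\in(0,1)$ and all small $t$, then $D_n\asymp b\sqrt N$.*

FVV point out that their theorem allows the balancing choice $h\asymp N^{-1/2}$. At this choice no admissible pilot works here. Under the two extra conditions, the naive band has half-width of order $b$, whereas the correct order is $h$.

Such examples need rough regression curves. If the curves $r(x)$ lie in a Hölder ball, then $r(X)$ satisfies the CLT (Jain and Marcus, 1975) and Theorem 3.3 gives validity.

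### 4.2 Integrable curves

**Theorem 4.2** *Let $\mathbb B=L^p[0,1]$ with $1\le p<\infty$, and put*

$$p_\alpha=\frac{2+2\alpha}{2+\alpha},\qquad\text{so that }p_1=\frac43.$$

1. *If $p\ge p_\alpha$, the naive bootstrap is valid whenever $r$ is Lipschitz and (A1)–(A6) and $(\mathrm C_\alpha)$ hold.*
2. *If $p<p_\alpha$, there are models satisfying all these conditions, with $r$ vanishing near $\chi$ and $h\sqrt N=1$, in which $D_n\ge N^c$ for some $c>0$ and all large $n$. Either of the following can be arranged:*
   - *(a) $X$ is uniform on the unit sphere of a five-dimensional subspace of $L^2[0,1]$;*
   - *(b) $X$ is an infinite random series in $L^2[0,1]$, and $r$ is the restriction of an infinitely Fréchet differentiable map on $L^2[0,1]$ whose derivatives are bounded on bounded sets.*

**Remark.** With Gaussian errors, example (a) meets all of conditions (C1)–(C7) of FVV, read in norm, except $\varphi_x'(0)\ne0$, which asks for a nonzero leading bias. Indeed $F_x(ts)/F_x(t)\to s^4$ uniformly, and the covering numbers in their (C7) are polynomial in $n$.

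Example (b) shows that smoothness of $r$ is no remedy when the covariate is infinite-dimensional. Since $L^p$ embeds isometrically in $C[0,1]$, it also gives a smooth counterexample for simultaneous bands.

## 5 Conclusions and open questions

Under our assumptions, the question of FVV has a positive answer for the wild bootstrap in every separable Banach space. For the naive bootstrap the answer depends on the geometry of the space, even in the homoscedastic model for which that procedure is designed.

Our positive results hold in probability, whereas FVV state almost sure convergence. We have not treated almost sure versions, or designs outside (A1) such as Brownian motion. We also do not know whether the condition $F(h)F(2b)/F(b)^2\to0$ can be weakened in a general Banach space.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$. For an integrable random vector $Z$ with independent copies $Z_j$, put

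$$\Gamma_l(Z)=l^{-1/2}E\Big\|\sum_{j\le l}\eta_jZ_j\Big\|,\qquad \Gamma(Z)=\sup_l\Gamma_l(Z).$$

We write $\Gamma_l(f;\pi)$ when $Z$ is the image under $f$ of a point with law $\pi$. Thus $D_n=\Gamma_m(q;\mu)$. We use three standard facts (Ledoux and Talagrand, 1991, Chapters 4, 6 and 10).

**(F1)** *Symmetrization and contraction.* For independent integrable $Z_j$, we have $E\|\sum(Z_j-EZ_j)\|\le2E\|\sum\eta_jZ_j\|$. If they are centred, then $E\|\sum\eta_jZ_j\|\le2E\|\sum Z_j\|$. For scalars $c_j$, we have $E\|\sum c_j\eta_jv_j\|\le\max|c_j|\,E\|\sum\eta_jv_j\|$. In the i.i.d. case it follows that

$$E\Big\|\sum_{j\le l}c_j(Z_j-EZ)\Big\|\le2\sqrt l\,\max_j|c_j|\;\Gamma_l(Z). \tag{A.1}$$

**(F2)** *Pisier's criterion.* If $Z$ satisfies the CLT, then $\Gamma(Z)<\infty$, and for each $\delta>0$ some function $Z'$ of $Z$ with finite range has $\Gamma(Z-Z')<\delta$. One can take $Z'$ centred if $Z$ is. Conversely, a $\Gamma$-limit of vectors satisfying the CLT satisfies the CLT.

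**(F3)** For independent $Z_j$, $\operatorname{Var}\|\sum Z_j\|\le4\sum E\|Z_j\|^2$.

Conditions (A1) and (A2) give

$$k(x,y)\le C\,\frac{1\{d(x,y)\le b\}}{F(b)},\qquad \int k(x,y)\,\mu(dx)\le C. \tag{A.2}$$

So $A$ is bounded on $L^1(\mu;\mathbb B)$ and $L^2(\mu;\mathbb B)$, uniformly in $b$. As in Stone (1977), approximation by Lipschitz maps yields

$$\int\|f-Af\|^2d\mu\to0\quad\text{as }b\to0,\text{ for every bounded Borel }f. \tag{A.3}$$

Let $M=nF(b)$. By (A4), $N/M\to0$. Let $\mu_n$ be the empirical law of the $X_i$, let $W_l(x)$ be the weight of $Y_l$ in $\hat r_b(x)$, and set $\tilde Af(x)=\sum_lW_l(x)f(X_l)$.

Finally, put $a_i=\sqrt NK_i/\sum_lK_l$, and let $\nu$ be the number of nonzero $a_i$. The event $\Omega_n=\{N/2\le\nu\le2N\}$ has probability tending to one. On it, $\sum a_i=\sqrt N$ and the nonzero $a_i$ lie in $[c/\sqrt N,C/\sqrt N]$. Chebyshev's inequality gives $\sum a_i^2=s_n^2+o_P(1)$. The symbols $o_P$ and $O_P$ refer to the joint law of the sample and the resampling variables.

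**Proof of Proposition 3.1.** Uniformly in $x\in B(\chi,2b)$,

$$-q(x)=\int k(x,y)\,\varphi_x(d(x,y))\,\mu(dy)=b\,\varphi_\chi'(0)\,\frac{\int_0^1uK(u)\,dF_x(bu)}{\int_0^1K(u)\,dF_x(bu)}+O(b^{1+\alpha}).$$

We have $\sup_{u\le1}|F_x(bu)-F(bu)|\le Cb^\alpha F(b)$. Integration by parts then shows that the ratio differs from its value at $\chi$ by $O(b^\alpha)$. Hence $\omega_n=O(b^{1+\alpha})=o(N^{-1/2})$.

In the two cases considered, $F(h)F(2b)/F(b)^2$ is at most $C(h/b)^s$ or $\exp(-ch^{-\kappa}+Cb^{-\kappa})$, and both bounds tend to zero. Also $N^2/n=NF(h)=O(F(h)/h^2)\to0$. The remaining conditions follow directly from $(\mathrm C_\alpha)$. $\square$

**Proof of Theorem 3.2.** By Lemma A.2 below, $T_n=\beta_n+\sum a_i\varepsilon_i+o_P(1)$. For the wild bootstrap, the same lemma gives

$$T_n^*=\beta_n+\sum a_iV_i\varepsilon_i+q(\chi)\sum a_iV_i+o_P(1).$$

Here $\sum a_iV_i=O_P(1)$, and $q(\chi)\to0$ because $r$ is continuous at $\chi$. An $o_P(1)$ term moves a conditional law by $o_P(1)$ in $d_{BL}$, and $d_{BL}$ is translation invariant. Part 1 now follows from Lemma A.3.

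For the naive bootstrap, put $\tilde q=r-\tilde Ar$ and $e_0=\sum_lW_l(\cdot)\varepsilon_l$, so that $\hat\varepsilon_l=\zeta_l+\tilde q(X_l)-e_0(X_l)$. The contribution of $e_0$ to $\sum a_i\varepsilon_i^*$ has conditional mean norm at most $2\sqrt N\int\|e_0\|d\mu_n$. This is $o_P(1)$ by Lemma A.1. With Lemma A.2 we obtain

$$T_n^*=\beta_n+S_n+R_n+o_P(1), \tag{A.4}$$

where $\bar\zeta=n^{-1}\sum\zeta_l$ and

$$S_n=\sum a_i(\zeta_{I_i}-\bar\zeta),\qquad R_n=\sum a_i\{\tilde q(X_{I_i})-\mu_n\tilde q\}.$$

If $D_n\to0$, then $R_n=o_P(1)$ by Lemma A.5, and Lemma A.3 gives validity.

Conversely, assume validity. It suffices to prove $D_n\to0$ along any subsequence on which $s_n$ converges. Along it, the unconditional laws of $T_n^*-\beta_n$ and of $S_n$ converge weakly. By (A.4), the sequence $R_n$ is tight.

For fixed $\Lambda\in\mathbb B^*$, apply Lemma A.5 to the scalar regression function $\Lambda\circ r$. Its Rademacher average is at most $\|\Lambda\|(\int\|q\|^2d\mu)^{1/2}\to0$, so $\Lambda(R_n)=o_P(1)$. Thus every weak limit point of $R_n$ is zero, and $R_n=o_P(1)$. Lemma A.6 then gives $D_n\to0$. $\square$

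**Proof of Corollary 3.4.** By Theorem 3.2, both $\|T_n\|$ and the wild $\|T_n^*\|$ are $O_P(1)$. For the naive bootstrap, (A.4) gives $\|T_n^*\|=\|R_n\|+O_P(1)$. By Lemmas A.5 and A.6, this is $O_P(D_n)$ and exceeds $cD_n$ with probability tending to one. Markov's inequality, applied to the conditional tail probabilities, transfers these bounds to the quantiles. $\square$

In Lemmas A.1–A.3 we assume (A1)–(A5). Sample means in $\mathbb B$ need not converge at the square-root rate. We get around this by writing the smoothed operator $Ar$ as a linear image of a Hilbert-valued map.

**Lemma A.1** *Let $u=q+Aq-\tilde Aq$ and $e_1=(\tilde A-A)Ar$. Then $\tilde q=u-e_1$ and $\hat r_b=r-u+e_0+e_1$. For $i=0,1$,*

$$E\|e_i(\chi)\|+\sup_xE\big[\|e_i(X_1)\|\mid X_1=x\big]=o(N^{-1/2}).$$

**Proof.** The identities follow from $r=q+Ar$ and $AAr=r-q-Aq$. For any bounded $g$, the relation $\tilde Ag(x)\,\mu_nk(x,\cdot)=\mu_n[k(x,\cdot)g]$ implies

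$$\|(\tilde A-A)g(x)\|\le\big\|(\mu_n-\mu)[k(x,\cdot)g]\big\|+\|g\|_\infty\big|(\mu_n-\mu)k(x,\cdot)\big|. \tag{A.5}$$

Fix $x$ and take $g=Ar$. By (A.2), the last term has mean $O(M^{-1/2})$. Define $U:L^2(\mu)\to\mathbb B$ by $U\psi=\int_{B(x,2b)}\psi\,r\,d\mu$. Then $\|U\|\le CF(2b)^{1/2}$ and

$$k(x,y)\,Ar(y)=U[k(x,y)\,k(y,\cdot)].$$

The Hilbert-valued vector $k(x,X)k(X,\cdot)$ has second moment at most $C/F(b)^2$. So the first term in (A.5) has mean at most $C\{F(2b)/(nF(b)^2)\}^{1/2}$, which is $o(N^{-1/2})$ by (A4). Setting $X_1=x$ changes each term by at most $C/M$.

For $e_0$, let $\nu_x$ be the number of design points in $B(x,b)$. Given the design, (A.1) bounds the mean of $\|e_0(x)\|$ by $C\nu_x^{-1/2}1\{\nu_x\ge1\}$. A binomial $(l,\pi)$ variable $Z$ has $E(1+Z)^{-1}\le1/((l+1)\pi)$. Hence this bound has mean $O(M^{-1/2})$, with or without conditioning on $X_1=x$. $\square$

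**Lemma A.2** *Both $\sum a_i\{r(X_i)-r(\chi)\}$ and $\sum a_i\{\hat r_b(X_i)-\hat r_b(\chi)\}$ equal $\beta_n+o_P(1)$. Moreover,*

$$\sum a_i\|\hat\varepsilon_i-\varepsilon_i-q(\chi)\|=o_P(1).$$

**Proof.** We work on $\Omega_n$. If $x$ is $\chi$ or a design point in $B(\chi,h)$, then $Aq(x)$ and $\tilde Aq(x)$ are averages of $q$ over $B(\chi,b+h)$. So $\|u(x)-q(\chi)\|\le3\omega_n$. By Lemma A.1,

$$E\Big[1_{\Omega_n}\sum a_i\|(e_0+e_1)(X_i)\|\Big]\le CN^{-1/2}\cdot N\cdot o(N^{-1/2})=o(1).$$

This proves the last assertion. In the same way, $\sqrt N\|r(\chi)-\hat r_b(\chi)-q(\chi)\|=o_P(1)$. The two sums in the statement therefore differ by $o_P(1)$.

Write $\bar f=E[K_1f(X_1)]/EK_1$ and $g=Ar-r(\chi)$. The first sum minus $\beta_n$ equals

$$\sum a_i\{q(X_i)-\bar q\}+\sum a_i\{g(X_i)-\bar g\}.$$

The first term has norm at most $2\sqrt N\omega_n\to0$. For $x\in B(\chi,h)$ we have $g(x)=Uk(x,\cdot)$, where now

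$$U\psi=\int_{B(\chi,b+h)}\psi\,\{r-r(\chi)\}\,d\mu.$$

By continuity of $r$ at $\chi$ and (A4), $\|U\|=o(F(b)^{1/2})$. The vectors $K_i\{g(X_i)-\bar g\}$ are images under $U$ of centred i.i.d. Hilbert-valued vectors with second moment at most $CF(h)/F(b)$. Their sum thus has mean norm $o(\sqrt N)$. Since $\sum K_l\ge cN$ on $\Omega_n$, the second term is $o_P(1)$. $\square$

For the next lemmas, note that if $Z_1,\dots,Z_n$ are i.i.d. and independent of the $I_j$, then

$$m^{-1/2}E\Big\|\sum_{j\le m}\eta_jZ_{I_j}\Big\|\le\Gamma_m(Z)+2m^{3/2}n^{-1}E\|Z\|. \tag{A.6}$$

To see this, replace each term whose index has already occurred by a fresh copy. The expected number of replacements is at most $m^2/n$.

**Lemma A.3** *The law of $\sum a_i\varepsilon_i$ and the conditional law of $\sum a_iV_i\varepsilon_i$ given $\mathcal S$ are at $d_{BL}$-distance $o_P(1)$ from the law of $s_n\sigma(\chi)G$. Under (A6), so is the conditional law of $S_n$.*

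**Proof.** We may assume that $s_n$ converges. If $\zeta$ has finite range, the claims follow from the multivariate Lindeberg theorem. Indeed $\max a_i\le C/\sqrt N$ on $\Omega_n$, and the conditional covariances converge by continuity of $\sigma$ at $\chi$ and Chebyshev's inequality.

In general, use (F2) to choose a centred $\zeta'$ with finite range such that $Z=\zeta-\zeta'$ has $\Gamma(Z)<\delta$. Writing $|V|=\int_0^\infty1\{|V|>t\}dt$ gives the usual multiplier inequality $\Gamma(VZ)\le\|V\|_{2,1}\Gamma(Z)$. By (A.1) and (A.6), each of the three sums, with $Z$ in place of $\zeta$, has mean norm at most $C\delta+o(1)$ on $\Omega_n$. Passing to the limit in (A.1) shows that the scaled Gaussian limits for $\zeta$ and $\zeta'$ are within $C\delta$ in $d_{BL}$. Let $\delta\to0$. $\square$

**Lemma A.4** *If $Q$ is a Markov kernel and $\pi Q\le L\pi$, then $\Gamma_l(Qf;\pi)\le L\,\Gamma_l(f;\pi)$. In particular, $\Gamma_l(Af;\mu)\le C\,\Gamma_l(f;\mu)$ under (A1) and (A2).*

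**Proof.** Jensen's inequality gives $\Gamma_l(Qf;\pi)\le\Gamma_l(f;\pi Q)$. The law $\pi$ is a mixture in which $\pi Q$ has weight $1/L$. Deleting the terms drawn from the other component does not increase the Rademacher average. Applying Jensen's inequality to the mixture indicators then gives $\Gamma_l(f;\pi)\ge L^{-1}\Gamma_l(f;\pi Q)$. The last claim follows from (A.2). $\square$

**Lemma A.5** *Under (A1)–(A6), $\|R_n\|=O_P(D_n)+o_P(1)$.*

**Proof.** By Lemma A.1, replacing $\tilde q$ by $u$ changes $R_n$ by $o_P(1)$. After this replacement, (A.1) bounds the conditional mean norm on $\Omega_n$ by $C\,\Gamma_m(u;\mu_n)$.

Since $M/\log n\to\infty$, Chernoff's inequality and a union bound show that all the counts $\nu_{X_l}$ lie in $[cM,CM]$ with probability tending to one. On that event $\sum_lW_i(X_l)\le C$ for every $i$, that is, $\mu_n\tilde A\le C\mu_n$. Lemma A.4 gives

$$\Gamma_m(u;\mu_n)\le C\,\Gamma_m(q;\mu_n)+\Gamma_m(Aq;\mu_n).$$

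By (A.6) and Lemma A.4, the right side has mean at most $CD_n+o(1)$. $\square$

**Lemma A.6** *Under (A1)–(A6), there is $c>0$ such that $P(\|R_n\|<cD_n-\delta)\to0$ for every $\delta>0$.*

**Proof.** *Step 1: removing the resampling.* Arrange the weights in decreasing order $a_{(1)}\ge a_{(2)}\ge\cdots$. Given $\mathcal S$, on $\Omega_n$, the vector $R_n$ has the law of $\sum_{j\le m}a_{(j)}\{\tilde q(X_{I_j})-\mu_n\tilde q\}$. The indices $I_1,\dots,I_m$ are distinct with probability at least $1-m^2/n$. Since $a_{(j)}$, $\tilde q$ and $\mu_n$ are symmetric in the sample, we may then take $I_j=j$.

Let $a_j'$ be the ordered weights computed from $X_{m+1},\dots,X_n$ alone. They equal the $a_{(j)}$ with probability at least $1-mF(h)\to1$. It thus suffices to bound from below the norm of

$$R'=\sum_{j\le m}a_j'\{\tilde q(X_j)-\mu_n\tilde q\}.$$

We work on the analogue of $\Omega_n$ for the weights $a_j'$.

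*Step 2: the population version.* Let $S=\sum_{j\le m}a_j'\{q(X_j)-\mu q\}$. Given the weights, its terms are independent and centred. At least $m/5$ of the weights are at least $c/\sqrt N$. By (F1) and the triangle inequality,

$$E[\|S\|\mid a']\ge cD_n-C\|\mu q\|.$$

By (F3), the conditional variance of $\|S\|$ is at most $C\int\|q\|^2d\mu$. So (A.3) gives $\|S\|\ge cD_n-o_P(1)$.

*Step 3: comparison in one random direction.* From a countable norming subset of the dual unit ball, choose $\Lambda$ as a measurable function of $S$ with $\Lambda(S)\ge\|S\|/2$. It remains to show that $\Lambda(R'-S)=o_P(1)$. Put $f=\Lambda\circ r$, so that $|f|\le\|r\|_\infty$. Then

$$|\Lambda(R'-S)|\le\frac C{\sqrt N}\sum_{j\le m}|(\tilde A-A)f(X_j)|+\frac{\sqrt N}n\sum_{j\le n}|(\tilde A-A)f(X_j)|+\sqrt N\,|(\mu_n-\mu)(f-Af)|. \tag{A.7}$$

The function $f$ is random, and we handle this by a coupling. Fix $j\le n$. For $l\le m$ and for $l=j$, let $X_l'$ be a fresh copy of $X$. For every other $l$, represent $X_l$ as $X_l^{in}$ if $\xi_l=1$ and as $X_l^{out}$ otherwise. Here $\xi_l$ is Bernoulli with mean $F(h)$, the points $X_l^{in}$ and $X_l^{out}$ have law $\mu$ conditioned on $B(\chi,h)$ and on its complement, and all these variables are independent. Build $X_l'$ from the same $X_l^{out}$ and a fresh copy of $(\xi_l,X_l^{in})$.

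The function $f$ depends only on $X_1,\dots,X_m$, on $X_j$, and on the pairs $(\xi_l,X_l^{in})$. So $(X_l')_{l\le n}$ is an i.i.d. sample from $\mu$ that is independent of $(f,X_j)$. Also $\sum_lP(X_l\ne X_l')\le CN$.

Apply (A.5) with $g=f$ and $x=X_j$. If $\mu_n$ is replaced by the empirical law of the $X_l'$, the right side has mean $O(M^{-1/2})$, by independence. The cost of this replacement is at most

$$\frac Cn\sum_l1\{X_l\ne X_l'\}\{k(X_j,X_l)+k(X_j,X_l')\}.$$

For $l\ne j$, the pair $(X_l,X_l')$ is independent of $X_j$. By (A.2), the cost therefore has mean at most $C/M+CN/n$. Thus, uniformly in $j$,

$$E|(\tilde A-A)f(X_j)|\le C(M^{-1/2}+N/n).$$

The same coupling gives $E|(\mu_n-\mu)(f-Af)|\le C(n^{-1/2}+N/n)$. Hence the right side of (A.7) has mean $O(\sqrt{N/M}+N^{3/2}/n)=o(1)$. $\square$

**Proof of Theorem 3.3.** *Part 1.* Suppose that $r(X)$ satisfies the CLT. By (F2), choose $r'$ with finite range and $\Gamma((r-r')(X))<\delta$. Lemma A.4 gives

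$$D_n\le C\delta+\Gamma_m(r'-Ar';\mu).$$

The last term tends to zero by (A.3), because $r'-Ar'$ takes values in a fixed finite-dimensional space. Hence $D_n\to0$.

Now suppose that the CLT fails and that $r$ is constant near $\chi$. For each $b$, the vector $A_br(X)$ is a continuous linear image of the bounded Hilbert-valued vector $k(X,\cdot)$, so it satisfies the CLT. By (F2), there is $\delta>0$ with $\Gamma((r-A_br)(X))>\delta$ for all $b$.

Take $b_j=1/j$ and choose $m_j$ with $\Gamma_{m_j}(r-A_{b_j}r;\mu)>\delta$. Since $\Gamma_l(q;\mu)\le\sqrt l\int\|q\|d\mu$, (A.3) forces $m_j\to\infty$. For small $h_j$, set $n_j=\lfloor m_j/(2F(h_j))\rfloor$, so that $\lceil2n_jF(h_j)\rceil=m_j$. As $h_j\downarrow0$ with $j$ fixed, we have $F(h_j)\to0$, $n_j\to\infty$ and $F(b_j+h_j)\to F(b_j)$. So the $h_j$ can be chosen small enough for (A4) and (A6) to hold. Condition (A5) is automatic, and $D_{n_j}>\delta$.

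*Part 2.* If $\mathbb B$ has type 2, then $D_n\le C(\int\|q\|^2d\mu)^{1/2}\to0$.

For the converse, fix $\rho>0$ such that $E_0=\mathcal E\setminus B(\chi,2\rho)$ has $\mu(E_0)\ge1/2$. Consider the Banach space of bounded, uniformly continuous maps $r$ that vanish on $B(\chi,\rho)$. Each $D_n$ is a continuous seminorm on it. If the naive bootstrap is valid for all such $r$, then Theorem 3.2 and the uniform boundedness principle give $D_n(r)\le C\|r\|_\infty$.

This bound extends to bounded Borel maps that vanish outside $E_0$. Indeed, for fixed $n$, $D_n$ is continuous in $L^1(\mu;\mathbb B)$. One approximates $r$ by Lipschitz maps, retracts them radially onto the ball of radius $\|r\|_\infty$, and multiplies by a Lipschitz cutoff.

Take finitely many nonzero $v_i\in\mathbb B$ with $\sum\|v_i\|^2=\mu(E_0)$. By (A1), $\mu$ is nonatomic, so we can partition $E_0$ into sets $E_i$ of measure $\|v_i\|^2$. Choose functions $\vartheta_1,\vartheta_2,\dots$ that are independent symmetric signs under each $\mu(\cdot\mid E_i)$, and put

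$$r_l=\vartheta_l\sum_i1_{E_i}\,v_i/\|v_i\|.$$

For fixed $n$, Bessel's inequality gives $Ar_l\to0$ pointwise and boundedly as $l\to\infty$. The law of $Z=r_l(X)$ does not depend on $l$. It follows that $\Gamma_m(Z)\le C$.

The vector $Z$ is symmetric with covariance $\sum v_i\otimes v_i$. Letting $n\to\infty$, the finite-dimensional CLT gives $E\|\sum g_iv_i\|\le C$ for independent standard normal $g_i$. By Jensen's inequality, $E\|\sum\eta_iv_i\|\le C\sqrt{\pi/2}$. By homogeneity, $\mathbb B$ has type 2. $\square$

**Proof of Theorem 4.1.** We use the embedding of Arens and Eells (1956), and tent functions as in lower bounds for empirical measures (see Dudley, 1969).

Take $\rho$ and $E_0$ as above. Let $\mathcal H$ be the set of 1-Lipschitz real functions on $\mathcal E$ that vanish on $B(\chi,\rho)$. By (A1), $\mathcal E$ is totally bounded, so $\mathcal H$ is compact in the uniform metric. Define $r(x)\in C(\mathcal H)$ by $r(x)(f)=f(x)$. This map is 1-Lipschitz and vanishes on $B(\chi,\rho)$. By the Banach–Mazur theorem, $C(\mathcal H)$ embeds linearly and isometrically in $C[0,1]$. We have

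$$\sqrt m\,D_n=E\sup_{f\in\mathcal H}\Big|\sum_{j\le m}\eta_j(f-Af)(X_j)\Big|.$$

Let $\delta\le\rho$ satisfy $mF(2\delta)\le c_0$ and $F(\delta)\le c_0F(b)$, for a small constant $c_0$. Let $\mathcal G$ be the set of $j\le m$ such that $X_j\in E_0$ and $d(X_j,X_l)>2\delta$ for all other $l\le m$. Then $P(j\in\mathcal G)\ge1/2-C_0c_0\ge1/4$.

Put $f_j=(\delta-d(X_j,\cdot))_+$. By (A.2), $Af_j(X_j)\le C\delta F(\delta)/F(b)\le\delta/2$. The function $f=\sum_{j\in\mathcal G}\eta_jf_j$ belongs to $\mathcal H$. Indeed, if $y$ and $z$ lie under different tents $j$ and $l$, then

$$f_j(y)+f_l(z)=2\delta-d(X_j,y)-d(X_l,z)\le d(y,z).$$

Inserting this $f$ and averaging over the signs gives

$$\sqrt m\,D_n\ge E\sum_{j\in\mathcal G}(f_j-Af_j)(X_j)\ge m\delta/8.$$

The choice $\delta=h/2$ is allowed for large $n$, since $mF(h)=O(N^2/n)\to0$ and $F(h)/F(b)\to0$. This proves the first claim.

Under the extra conditions, $\delta=\theta^ib/2$ is allowed for a large fixed $i$, because $F(2\delta)\le2^{-i}F(b)$. So $D_n\ge cb\sqrt N$. The reverse bound follows from $\|q\|\le b$. $\square$

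**Proof of Theorem 4.2.** *Part 1.* For $p\ge2$, use Theorem 3.3. For $p_\alpha\le p<2$, the bound $\|q\|\le Cb$ and type $p$ give

$$D_n\le CbN^{1/p-1/2}\le CbN^{1/(2+2\alpha)}=C\big(b^{1+\alpha}\sqrt N\big)^{1/(1+\alpha)}\to0.$$

*Part 2.* Take $K=1_{[0,1]}$, $\sigma\equiv1$ and $\kappa=\alpha/2$. Since $p<p_\alpha$, we can fix $\gamma$ with

$$\frac1{1+\alpha}<\gamma<\min\Big(\frac2p-1,\ \frac1{1+\kappa}\Big).$$

In both examples $d$ is the distance of $H=L^2[0,1]$, $F_x=F$ for all $x$, and $F$ is continuous. Define $h$ by $nF(h)h^2=1$, so that $N=h^{-2}$, and take $b\in[h^\gamma,2h^\gamma]$.

All the bandwidth conditions in $(\mathrm C_\alpha)$ except the last two are then immediate. Once those two are checked, Proposition 3.1 supplies (A4)–(A6). As $bN^{1/p-1/2}\asymp h^{\gamma+1-2/p}$ is a positive power of $N$, it suffices to prove

$$D_n\ge b\,N^{1/p-1/2-o(1)}.$$

We construct $r$ with values in $\ell^p$ or $\ell^p(H)$. Both embed isometrically in $L^p[0,1]$, using disjoint intervals and, for $H$, Gaussian variables on each interval.

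In such a space, suppose that the vectors $q(X_j)$, $j\in\mathcal G$, have components of norm at least $t$ at distinct positions, where $\mathcal G\subset\{1,\dots,m\}$ is determined by the design. At each of these positions, the component of $\sum_j\eta_jq(X_j)$ has mean norm at least $t$ over the signs. By Jensen's inequality, the whole sum has mean norm at least $t|\mathcal G|^{1/p}\ge t|\mathcal G|m^{1/p-1}$. Consequently, for deterministic $t$,

$$E|\mathcal G|\ge cm\quad\text{implies}\quad D_n\ge c\,t\,m^{1/p-1/2}. \tag{A.8}$$

*Example (a).* Here $F(t)\sim ct^4$ and $h\asymp n^{-1/6}$. The last two bandwidth conditions hold, and $mF(b)\asymp h^{4\gamma-2}\to0$.

For each $i\ge1$ with $\delta_i=2^{-i}\le\rho$, let $\mathcal Z_i$ be a maximal subset of $E_0$ with mutual distances greater than $2\delta_i$. Define

$$r(x)=\big(i^{-2}(\delta_i-d(x,z))_+\big)_{i,\ z\in\mathcal Z_i}\in\ell^p.$$

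At each level $i$ at most one coordinate is nonzero, so $r$ is Lipschitz. It vanishes on $B(\chi,\rho)$. By maximality, $|\mathcal Z_i|F(2\delta_i)\ge1/2$. Hence the disjoint balls $B(z,\delta_i/2)$, $z\in\mathcal Z_i$, have total mass at least $c$.

Choose $i$ with $\delta_i\asymp b$ and $F(\delta_i)\le F(b)/4$. Let $\mathcal G$ consist of those $j$ for which $X_j$ lies in one of these balls and no other $X_l$, $l\le m$, lies in the same ball. Since $mF(\delta_i)\to0$, we have $E|\mathcal G|\ge cm$. For $j\in\mathcal G$, the corresponding coordinate of $q(X_j)$ is at least $i^{-2}(\delta_i/2-\delta_i/4)$. So (A.8) applies with $t\asymp b/\log^2(1/b)$.

*Example (b): the design.* Let $(\phi_j)$ be orthonormal in $H$, let $\lambda_j=j^{-1/2-1/\kappa}$, and put

$$X=\sum_{j\ge1}\lambda_j\xi_j\phi_j,$$

with independent digits $\xi_j$ uniform on $\{0,1\}$. Let $\mathcal E$ be the set of all such sums, and let $\chi=0$.

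Flipping a given set of digits preserves $d$ and $\mu$, so $F_x=F$. The numbers $\lambda_{2^i}^2$ have distinct subset sums, so $\|X\|^2$ has an independent atomless summand and $F$ is continuous.

Next, $\sum_{j>J}\lambda_j^2\asymp J^{-2/\kappa}$. Setting the first $J$ digits to zero gives $F(t)\ge\exp(-Ct^{-\kappa})$. Also $\|X\|^2\ge\lambda_J^2\sum_{j\le J}\xi_j$, so Hoeffding's inequality gives $F(t)\le e^{-J/8}$ whenever $4t^2\le J^{-2/\kappa}$. Thus $\log(1/F(t))\asymp t^{-\kappa}$.

It follows that $\log n\asymp h^{-\kappa}$ and $F(h)\log n/F(b)\to0$. Consider the $\lfloor h^{\gamma-1}\rfloor$ successive increments of $\log F$ over steps of length $h$, starting at $h^\gamma$. Their sum is at most $Ch^{-\gamma\kappa}$. So for some $b\in[h^\gamma,2h^\gamma]$,

$$\log F(b+h)-\log F(b)\le Ch^{1-\gamma(1+\kappa)}\to0.$$

We use this $b$.

*Example (b): the operator.* Let $P_J$ be the projection on the span of $\phi_1,\dots,\phi_J$. Take $\psi\in C^\infty(\mathbb R)$ with $\psi(0)=1$ and $\psi=0$ on $[1/16,\infty)$. For each word $w\in\{0,1\}^J$ with $w_1=1$, set

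$$z_w=\sum_{j\le J}\lambda_jw_j\phi_j,\qquad \psi_w(x)=\psi\big(\lambda_J^{-2}\|P_Jx-z_w\|^2\big).$$

Define

$$r(x)=\big(e^{-\sqrt J}\,\psi_w(x)\,x\big)_{J,w}\in\ell^p(H),\qquad x\in H.$$

For fixed $J$, the supports of the $\psi_w$ are at mutual distance at least $\lambda_J/2$. On bounded sets, the $l$-th derivative of the $J$-th block is therefore $O(e^{-\sqrt J}\lambda_J^{-l})$, which is summable in $J$. So $r$ has the stated smoothness and is Lipschitz on $\mathcal E$. It vanishes for $\|x\|<1/2$, since $\|z_w\|\ge1$.

*Example (b): the lower bound.* Take $J=\lceil\log_2(2m)\rceil$. For large $n$ we have $b<\lambda_J$, so all points of a ball $B(x,b)$ in $\mathcal E$ share their first $J$ digits $w$. If $w_1=1$, the $(J,w)$ component of $q(x)$ has norm

$$e^{-\sqrt J}\Big\|x-\int y\,k(x,y)\,\mu(dy)\Big\|=e^{-\sqrt J}\Big(\sum_j\lambda_j^2\pi_j^2\Big)^{1/2}.$$

Here $\pi_j$ is the probability, under $k(x,y)\mu(dy)$, that the $j$-th digits of $y$ and $x$ differ.

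This law has relative entropy $\log(1/F(b))\le Cb^{-\kappa}$ with respect to the product measure $\mu$. Superadditivity of relative entropy and Pinsker's inequality give

$$2\sum_j(\pi_j-1/2)^2\le Cb^{-\kappa}.$$

So $\pi_j<1/4$ for at most $L=8Cb^{-\kappa}$ indices. Since $\lambda_j$ decreases,

$$\sum_j\lambda_j^2\pi_j^2\ge\frac1{16}\sum_{j>L}\lambda_j^2\ge cb^2.$$

Let $\mathcal G$ consist of those $j\le m$ for which $X_j$ has first digit 1 and shares its first $J$ digits with no other $X_l$, $l\le m$. Then $E|\mathcal G|\ge m/4$. So (A.8) applies with $t=cb\,e^{-\sqrt J}=bN^{-o(1)}$. $\square$
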